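\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf \Large Memory makes the viscous Burgers' equation globally approximately controllable by two Neumann boundary controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The viscous Burgers' equation on an interval is not approximately controllable from the boundary, however long the control time is. We show that an arbitrarily weak memory term removes this obstruction. Let the memory kernel have bounded variation, and let Neumann controls act at both end points. Then every initial datum in \(L^2\) can be steered arbitrarily close to every target in \(L^2\), at a prescribed time \(T>0\), if and only if the kernel is not zero almost everywhere on \((0,T)\). The target is imposed on the velocity, and the memory variable is left free. For bounded completely monotone kernels, we also prove that every continuous path in \(L^2\) can be tracked approximately on \([T_0,T]\), \(0<T_0<T\), if and only if the relaxation rates satisfy the M\"untz condition. The proofs use rapidly oscillating inputs to store a prescribed stress in the memory. This stress later acts as a distributed control.
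\end{abstract}

\textbf{MSC Classification (2020):} 93B05, 93B52, 93C20, 35R09, 35Q35.

\section{Introduction.}
We study the states that two boundary inputs \(u_0,u_1\) can produce in the system
\begin{align}
y_t+yy_x-\nu y_{xx}-\int_0^t k(t-s)y_{xx}(x,s)\,ds&=0, && (x,t)\in(0,1)\times(0,T),\label{pde}\\
y_x(0,t)=u_0(t),\qquad y_x(1,t)&=u_1(t), && t\in(0,T),\label{bc}\\
y(x,0)&=y_0(x), && x\in(0,1).\label{ic}
\end{align}
Here \(\nu>0\), and \(k\) is the memory kernel. The basic example is \(k(t)=\rho e^{-\delta t}\) with \(\rho,\delta>0\), for which \eqref{pde} is a one-dimensional model of a viscoelastic fluid of Jeffreys type with velocity \(y\).

When \(k=0\), the system is a standard example in which a nonlinearity destroys controllability. Fursikov and Imanuvilov \cite{FI} and D\'iaz \cite{Diaz} showed that the viscous Burgers' equation is not approximately controllable. Guerrero and Imanuvilov \cite{GI07} proved that, even with controls at both ends, global null controllability fails in small time and exact controllability fails in any time. Large constant states can be reached from rest \cite{Coron}. Small-time global results are available if a force acting on the whole interval is added. This force is constant in space in the works of Chapouly \cite{Chapouly} and Marbach \cite{Marbach}, and consists of two modes in \cite{Shirikyan}.

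Memory is usually regarded as a further obstacle to control. Linear heat and Stokes equations with memory are approximately controllable \cite{BI,DF,HP}, but in general they are not null controllable \cite{GI13,FMS}; see \cite{survey} for a recent survey. For the nonlinear equation \eqref{pde} with an exponential kernel, Akram and Mitra \cite{AM} obtained local stabilization by an interior control. Singh and Kundu \cite{SK} extended the Neumann feedback of Krstic \cite{Krstic} to this equation and stabilized constant states globally. Their simulations suggest that stronger memory makes the convergence faster. We know of no earlier result on global approximate controllability for \eqref{pde} with \(k\neq0\).

We ask whether memory changes what the two boundary inputs can achieve. Our contributions are the following.
\begin{itemize}
\item For a kernel of bounded variation and any \(y_0\in L^2(0,1)\), the reachable states \(y(T)\) are dense in \(L^2(0,1)\) if and only if \(k\) is not zero almost everywhere on \((0,T)\) (Theorem \ref{main}). In particular, the system of \cite{SK} is globally approximately controllable in every time \(T>0\) for every \(\rho>0\), and in no time for \(\rho=0\). Only the velocity is prescribed at time \(T\).
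\item For a bounded completely monotone kernel and \(0<T_0<T\), the controlled solutions are dense in \(C([T_0,T];L^2(0,1))\) if and only if the relaxation rates satisfy the M\"untz condition (Theorem \ref{tracking}). The condition holds for \(k(t)=(1+t)^{-p}\), \(p>0\), and fails for finite sums of exponentials.
\item Both results rest on a way of storing a prescribed stress in the memory, up to an additive constant and a small error (Theorem \ref{writing}). Large stresses cannot be avoided: under any fixed bound on the stress, the classical obstruction persists (Lemma \ref{obstruction}).
\end{itemize}

The mechanism is nonlinear. We create a fast flow through the interval and superpose a short wave on it. As the wave dissipates, it induces a mean velocity gradient. The memory averages out the wave and retains this gradient. The stored stress remains after the wave has left, and it exerts a force inside the interval. The passage through a fast flow follows Coron's return method \cite{CoronBook}, and averaging fast oscillations to gain control directions is in the spirit of Agrachev and Sarychev \cite{AS}. The wave profiles solve the equation of Mendousse \cite{Mendousse} from nonlinear acoustics, and their mean effect is a form of acoustic streaming \cite{Lighthill}.

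We write \((\cdot,\cdot)\) and \(\norm{\cdot}\) for the inner product and norm of \(L^2=L^2(0,1)\), and \(\norm{\cdot}_1\) for the norm of \(H^1=H^1(0,1)\). We set
\[
\Pi f=f-\int_0^1f\,dx,\qquad (k*f)(t)=\int_0^tk(t-s)f(s)\,ds,
\]
\[
X(a,b)=\{y\in L^2(a,b;H^1):\ y_t\in L^2(a,b;(H^1)')\}\subset C([a,b];L^2).
\]
The first assumption below is in force throughout. The second, which implies the first, is used only in Theorem \ref{tracking}.

\medskip
\noindent\textbf{(A1.)} The kernel has bounded variation on \([0,T]\). We put \(\kappa=\sup|k|+\operatorname{Var}(k)\).

\noindent\textbf{(A2.)} The kernel is \(k(t)=\int_{[0,\infty)}e^{-\delta t}\,d\rho(\delta)\), where \(\rho\) is a finite nonnegative measure. The support \(\Sigma\) of \(\rho\) is the set of relaxation rates.
\medskip

Two inequalities are used repeatedly.
\begin{itemize}
\item \textbf{Agmon's inequality:} For \(f\in H^1\), we have \(\norm{f}_\infty^2\le\norm{f}^2+2\norm{f}\norm{f_x}\). Hence \(X(a,b)\subset L^4(a,b;L^\infty)\).
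\item \textbf{Memory inequality:} For \(0\le a\le b\le t\le T\), integration by parts gives
\begin{equation}\label{mem}
\norm{\int_a^bk(t-s)f(s)\,ds}\le\kappa\sup_{a\le r\le b}\norm{\int_a^rf(s)\,ds}\le\kappa(b-a)^{1/2}\Big(\int_a^b\norm{f}^2ds\Big)^{1/2}.
\end{equation}
\end{itemize}

A \emph{trajectory} on \([0,s]\) is a weak solution of \eqref{pde}--\eqref{ic} for some \(u_0,u_1\in L^2(0,s)\). This means that \(y\in X(0,s)\), \(y(0)=y_0\), and, for almost every \(t\),
\begin{equation}\label{weak}
(y_t,\phi)+(yy_x,\phi)+(\nu y_x+k*y_x,\phi_x)=S_1\phi(1)-S_0\phi(0)\qquad\forall\,\phi\in H^1,
\end{equation}
where the first term is a duality pairing and \(S_i=\nu u_i+k*u_i\). The Volterra operator \(u\mapsto\nu u+k*u\) is invertible on \(L^2(0,s)\), so we may prescribe the fluxes \(S_i\) in place of the \(u_i\). The datum and the controls determine the trajectory uniquely; see the proof of Lemma \ref{basic}.

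We call \(k*y_x\) the memory variable, or stress. The stress \emph{stored} by time \(s\) is
\[
Z_s(t)=\int_0^sk(t-r)y_x(r)\,dr,\qquad s\le t\le T.
\]
Generic constants \(C\) may depend on \(\nu\), \(k\) and \(T\).

Section \ref{sec2} introduces a boundary feedback that follows an approximate solution. Section \ref{sec3} steers any datum close to a large constant, and Section \ref{sec4} stores the stress. The two controllability theorems are proved in Section \ref{sec5}, and Section \ref{sec6} concludes the paper.

\section{Boundary Feedback.}\label{sec2}
We build trajectories in stages, and this section gives the estimates for one stage. Let \(y\) be a trajectory on \([0,s_0]\), where \(0\le s_0<s_1\le T\). A \emph{reference} is a Lipschitz map \(\bar y:[s_0,s_1]\to C^2[0,1]\). In convolutions, \(\bar y\) and the error \(w=y-\bar y\) are taken to be zero before \(s_0\). We split the residual of the reference as
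\begin{equation}\label{res}
\partial_xZ_{s_0}+\nu\bar y_{xx}+k*\bar y_{xx}-\bar y_t-\bar y\bar y_x=f+g_x,\qquad f,g\in L^2(s_0,s_1;L^2).
\end{equation}
Then \(H=Z_{s_0}+\nu\bar y_x+k*\bar y_x-g\) satisfies \(H_x=\bar y_t+\bar y\bar y_x+f\), so \(H\in L^2(s_0,s_1;H^1)\). We use the following variant of the feedback laws in \cite{Krstic,SK}:
\begin{equation}\label{fb}
S_i(t)=H(i,t)+(-1)^i\Phi_i(t),\qquad \Phi_i(t)=\big(|\bar y(i,t)|+|w(i,t)|\big)w(i,t),\qquad i=0,1.
\end{equation}
With this choice, \eqref{weak} is equivalent on \((s_0,s_1)\) to
\begin{equation}\label{err}
(w_t,\phi)+\big((\bar yw)_x+ww_x,\phi\big)+(\nu w_x+k*w_x+g,\phi_x)+\sum_{i=0}^1\Phi_i\phi(i)=(f,\phi),
\end{equation}
with \(w(s_0)=y(s_0)-\bar y(s_0)\).

For \(\Lambda\ge0\), put
\[
\omega=e^{-2\Lambda x},\qquad E=\int_0^1\omega w^2dx,\qquad J=\int_0^1\omega w_x^2dx.
\]
Take \(\phi=\omega w\) in \eqref{err} and integrate the convective terms by parts. Their boundary contribution is \([\omega(\bar yw^2/2+w^3/3)]_0^1\), which is dominated by \(\sum_i\omega(i)\Phi_iw(i,t)\). Young's inequality then gives
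\begin{equation}\label{energy}
\begin{split}
E'+\frac{3\nu}{2}J&+\int_0^1\omega\Big(\bar y_x+2\Lambda\bar y+\frac{4\Lambda}{3}w\Big)w^2dx\\
&\le C_\Lambda\big(E+\norm{k*w_x}^2+\norm{g}^2\big)+2\int_0^1\omega fw\,dx .
\end{split}
\end{equation}

\begin{lemma}\label{basic}
Problem \eqref{err} has a unique solution \(w\in X(s_0,s_1)\), and \(\bar y+w\) extends \(y\) to a trajectory on \([0,s_1]\). If \(\bar y_x\ge-M\), then
\[
\sup_{[s_0,s_1]}\norm{w}^2+\int_{s_0}^{s_1}\norm{w_x}^2dt\le C_M\Big(\norm{w(s_0)}^2+\int_{s_0}^{s_1}\big(\norm{f}^2+\norm{g}^2\big)dt\Big),
\]
where \(C_M\) depends only on \(M,\nu,\kappa\) and \(T\).
\end{lemma}
\begin{proof}
Use \eqref{energy} with \(\Lambda=0\), bound \(k*w_x\) by \eqref{mem}, and apply Gr\"onwall's inequality to \(E+\nu\int_{s_0}^tJ\). This proves the estimate. It also holds for the Faedo--Galerkin approximations in the cosine basis.

The terms \((ww_x,\phi)=\frac12[w^2\phi]_0^1-\frac12(w^2,\phi_x)\) and \(|w(i,t)|w(i,t)\phi(i)\) are bounded by \(C\norm{w}_\infty^2\norm{\phi}_1\). By Agmon's inequality, the approximations are therefore bounded in \(X(s_0,s_1)\). The Aubin--Lions lemma gives a subsequence that converges strongly in \(L^2(s_0,s_1;C[0,1])\), and its limit solves \eqref{err}. Since \(w\in L^4(s_0,s_1;L^\infty)\), the fluxes \eqref{fb} belong to \(L^2(s_0,s_1)\).

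Let \(e=y^1-y^2\) be the difference of two closed-loop solutions. As \(\Phi_i\) is nondecreasing in \(w(i,t)\),
\[
\frac12\frac{d}{dt}\norm{e}^2+\nu\norm{e_x}^2\le\norm{k*e_x}\norm{e_x}+C\big(\norm{y^1}_1+\norm{y^2}_1\big)\norm{e}_1\norm{e}.
\]
By \eqref{mem} and Gr\"onwall's inequality, \(e=0\). The same inequality holds for two trajectories with the same datum and controls.
\end{proof}

A fast flow carries errors out of the interval. The next lemma uses this to allow large gradients and large residuals.

\begin{lemma}\label{fast}
For each \(\Lambda\ge1\), there is a constant \(C_\Lambda\), depending only on \(\Lambda,\nu,\kappa\) and \(T\), with the following property. Suppose that, for some \(R>0\) and almost every \(t\in(s_0,s_1)\),
\[
\bar y\ge C_\Lambda(1+R^{2/3}),\quad |\bar y_x|\le\Lambda\bar y,\quad \norm{w(s_0)}^2\le R,\quad \norm{g}^2+\norm{\bar y^{-1/2}f}^2\le R.
\]
Then
\begin{equation}\label{fast1}
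\sup_{[s_0,s_1]}\norm{w}^2+\int_{s_0}^{s_1}\norm{w_x}^2dt\le C_\Lambda R.
\end{equation}
If also \(\bar y\ge\alpha>0\) for \(s_1-\tau\le t\le s_1\), where \(0<\tau\le s_1-s_0\), then
\begin{equation}\label{fast2}
\norm{w(s_1)}^2\le\frac{C_\Lambda R}{\alpha\tau}.
\end{equation}
\end{lemma}
\begin{proof}
Constants in this proof depend on \(\Lambda\). We have \(\bar y_x+2\Lambda\bar y\ge\bar y\) and \(2fw\le\frac12\bar yw^2+2f^2/\bar y\). Agmon's and Young's inequalities yield
\[
\frac{4\Lambda}{3}\int_0^1\omega|w|^3dx\le CE\big(E^{1/2}+E^{1/4}J^{1/4}\big)\le\frac\nu2J+C(1+E^{2/3})E.
\]
Thus \eqref{energy} and \eqref{mem} imply
\[
E'+\nu J+\frac12\int_0^1\omega\bar yw^2dx\le C'(1+E^{2/3})E+CR+C\int_{s_0}^tJ\,ds.
\]
As long as \(4C'(1+E^{2/3})\le\min\bar y\), we obtain
\begin{equation}\label{absorbed}
E'+\nu J+\frac14\int_0^1\omega\bar yw^2dx\le CR+C\int_{s_0}^tJ\,ds,
\end{equation}
and Gr\"onwall's inequality gives \(E+\nu\int_{s_0}^tJ\le C''R\). If \(C_\Lambda\) is large, then \(\min\bar y>4C'(1+(C''R)^{2/3})\). By continuity of \(E\), these bounds then hold on all of \([s_0,s_1]\), which proves \eqref{fast1}.

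On \([s_1-\tau,s_1]\), inequality \eqref{absorbed} now gives \(E'+\frac\alpha4E\le CR\). Hence \(E(s_1)\le CR(e^{-\alpha\tau/4}+\alpha^{-1})\), and \eqref{fast2} follows because \(\tau\le T\).
\end{proof}

\section{Large Constant States.}\label{sec3}
In this section, we reach arbitrarily large constant velocities in such a way that the force left in the memory has a limit. From now on, constants may also depend on \(y_0\in L^2\). The first step sends a viscous shock through the interval.

\begin{lemma}\label{flush}
For all large \(B\), there is a trajectory on \([0,t_0]\), \(t_0=B^{-3/4}\), such that
\[
\norm{y(t_0)-B}^2+\sup_{t_0\le t\le T}\norm{Z_{t_0}(t)}^2\le CB^{5/4},
\]
with \(C\) independent of \(B\).
\end{lemma}
\begin{proof}
Take \(\bar y=B\) and \(f=g=0\). Lemma \ref{basic} gives \(\int_0^{t_0}\norm{y_x}^2dt\le CB^2\). By \eqref{mem}, both \(\norm{Z_{t_0}(t)}^2\) for \(t\ge t_0\) and \(\norm{(k*y_x)(t)}^2\) for \(t\le t_0\) are at most \(Ct_0B^2=CB^{5/4}\).

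Let \(n=\max(-y,0)\), and take \(\phi=-n\) in \eqref{err}. The convective terms contribute \(-\frac13[n^3]_0^1\), while the feedback contributes at least \(n^3(0,t)+n^3(1,t)\). Therefore
\[
\frac{d}{dt}\norm{n}^2+\nu\norm{n_x}^2\le\nu^{-1}\norm{k*y_x}^2\le CB^{5/4}.
\]
It follows that \(\sup\norm{n}^2+\int_0^{t_0}\norm{n_x}^2dt\le CB^{1/2}\), and so
\[
\int_0^{t_0}\!\!\int_0^1n^3\,dx\,dt\le\sup\norm{n}^2\int_0^{t_0}\norm{n}_\infty dt\le CB^{3/4}.
\]
By considering the cases \(n\le B/4\) and \(n>B/4\) separately, we find
\[
\Big(2B+\frac43w\Big)w^2=\Big(\frac23B+\frac43y\Big)w^2\ge\frac B3w^2-34n^3.
\]
For large \(B\), inequality \eqref{energy} with \(\Lambda=1\) thus gives \(E'+\frac B4E\le CB^{5/4}+34\int_0^1n^3dx\). Consequently,
\[
E(t_0)\le CB^2e^{-B^{1/4}/4}+CB^{1/4}+CB^{3/4},
\]
which proves the lemma.
\end{proof}

To pass from one large velocity to another, we use references that are affine in \(x\). Given \(h=h(t)>0\) in \(W^{2,\infty}\) and \(F=F(t)\) in \(W^{1,\infty}\), define the \emph{ramp}
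\begin{equation}\label{ramp}
\bar y=h^{-4}+bx,\qquad b=\frac{4h'}{h}-Fh^4.
\end{equation}
It satisfies \(\bar y_t+\bar y\bar y_x+F=(b'+b^2)x\). Hence \eqref{res} holds with
\begin{equation}\label{rampres}
f=-(b'+b^2)x,\qquad g=\Pi(Z_{s_0}+Fx).
\end{equation}
If, for some number \(\gamma\),
\begin{equation}\label{gamma}
|b|\le\gamma h^{-1},\qquad |b'+b^2|\le\gamma h^{-2},\qquad 2\gamma h^3\le1,
\end{equation}
then
\begin{equation}\label{rampest}
\bar y\ge\tfrac12h^{-4},\qquad|\bar y_x|\le\bar y,\qquad\norm{\bar y^{-1/2}f}^2\le2\gamma^2.
\end{equation}
When \(F=0\), we have \(b'+b^2=(4hh''+12h'^2)h^{-2}\). Note also that \(\Pi y_x=\Pi w_x\) along any ramp.

\begin{lemma}\label{up}
Let \(0<t_1<T\). There are \(q\in L^1(0,t_1;L^2)\) and trajectories \(y^A\) on \([0,t_1]\), defined for all large \(A\), such that
\[
\norm{y^A(t_1)-A}+\int_0^{t_1}\norm{\Pi y^A_x-q}\,dt\longrightarrow0\qquad\text{as }A\to\infty.
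\]
\end{lemma}
\begin{proof}
Choose smooth functions \(\chi\) and \(\psi\) with values in \([0,1]\). We require that \(\chi=1\) on \([0,t_1/2]\), \(\chi>0\) on \([0,t_1)\) and \(\chi(t_1)=\chi'(t_1)=0\), and that \(\psi=1\) on \([0,1]\) and \(\psi=0\) on \([2,\infty)\). Let \(A\ge B\) and \(\ell=A^{-1/4}\), where \(B\) is so large that \(t_0\) and \(2\ell\) are less than \(t_1/2\). Continue the trajectory of Lemma \ref{flush} on \([t_0,t_1]\) along the ramp with \(F=0\) and
\[
h(t)=B^{-1/4}\chi(t)+\ell\,\psi\big((t_1-t)/\ell\big).
\]
Then \(\bar y(t_0)=B\), \(\bar y(t_1)=A\), \(0<h\le2B^{-1/4}\) and \(|h'|\le C\). On \([t_1-2\ell,t_1]\), we have \(h\le C\ell\) and \(|h''|\le C/\ell\). Elsewhere, \(|h''|\le C\). Thus \eqref{gamma} holds for large \(B\), with \(\gamma\) independent of \(A\) and \(B\), and \(\bar y\ge B/32\).

We apply Lemma \ref{fast} with \(\Lambda=1\) and \(R=CB^{5/4}\). This is allowed for large \(B\), since \(R^{2/3}=O(B^{5/6})\). Fix such a \(B\). As \(\bar y\ge\ell^{-4}/C\) on \([t_1-\ell,t_1]\), we obtain, uniformly in \(A\),
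\[
\int_{t_0}^{t_1}\norm{w_x}^2dt\le C,\qquad\norm{y^A(t_1)-A}^2\le C\ell^3.
\]
If \(A'\ge A\), uniqueness shows that \(y^{A'}=y^A\) on \([0,t_1-2\ell]\). Hence \(\int_0^{t_1}\|\Pi(y^{A'}_x-y^A_x)\|\,dt\le C\ell^{1/2}\), and \(\Pi y_x^A\) converges in \(L^1(0,t_1;L^2)\).
\end{proof}

We denote the limiting stress by
\begin{equation}\label{G}
G(t)=\int_0^{t_1}k(t-s)q(s)\,ds,\qquad t_1\le t\le T.
\end{equation}
It is bounded in \(L^2\), and it is fixed once \(y_0\) and \(t_1\) have been chosen.

\section{Control of the Memory Variable.}\label{sec4}
We now superpose short waves on the fast flow. A \emph{profile} is a smooth function \(v(x,\theta)\) on \([0,1]\times\mathbb R\), of period \(2\pi L\) in \(\theta\) for some integer \(L\ge1\), such that
\begin{equation}\label{profile}
v_x+vv_\theta=\nu v_{\theta\theta},\qquad\langle v\rangle=0.
\end{equation}
Here \(\langle\cdot\rangle\) is the mean in \(\theta\), and \(x\) plays the role of time. By the Cole--Hopf formula, every smooth periodic datum \(v(0,\cdot)\) of mean zero gives a unique solution for \(x\ge0\), which depends smoothly on parameters in the datum. The dissipation rate of a profile is
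\[
D_v(x)=\nu\langle v_\theta^2\rangle=-\tfrac12\partial_x\langle v^2\rangle .
\]
The following lemma shows that, modulo constants, averages of these rates can have any shape and size.

\begin{lemma}\label{dense}
The set \(\operatorname{conv}\{D_v:\ v\text{ is a profile}\}+\mathbb R\) is dense in \(L^2\).
\end{lemma}
\begin{proof}
Otherwise, the Hahn--Banach theorem gives \(\xi\in L^2\setminus\{0\}\) and \(M\ge0\) such that \(\int_0^1\xi\,dx=0\) and \((D_v,\xi)\le M\) for all profiles \(v\). Extend \(\xi\) by zero to \(\mathbb R\).

Let \(v^L\) solve \eqref{profile} for \(x\ge0\), with \(v^L(0,\theta)=\frac L2\sin(\theta/L)\). The function \(p=v^L_\theta\) satisfies \(p_x+v^Lp_\theta+p^2=\nu p_{\theta\theta}\) and \(|p(0,\cdot)|\le\frac12\). By the maximum principle,
\[
p\le\frac1{2+x}\quad(x\ge0),\qquad p\ge-\frac1{2-x}\quad(0\le x<2).
\]
Thus \(|p|\le1\) for \(x\le1\). Periodicity and the zero mean also give \(|v^L|\le2\pi L/(2+x)\). Put \(d_L=L^{-2}D_{v^L}\) on \([0,\infty)\) and \(d_L=0\) on \((-\infty,0)\). Then \(d_L\ge0\), and
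\[
\int_{\mathbb R}d_L\,dx=\frac1{16},\qquad\int_r^\infty d_L\,dx\le\frac{2\pi^2}{(2+r)^2}\quad(r\ge0),\qquad d_L\le\frac{\nu}{L^2}\ \text{ on }(-\infty,1].
\]
By tightness, a subsequence of \((d_L)\) converges weakly to a measure \(d\) of mass \(1/16\).

Let \(\check\xi(x)=\xi(-x)\), so that \((d_L*\check\xi)(r)=\int_0^1d_L(r+x)\xi(x)\,dx\), with convolution on \(\mathbb R\). For \(r\ge0\), the shift \(v^L(r+\cdot,\cdot)\) is a profile, so this integral is at most \(M/L^2\). For \(r<0\), it is at most \(\nu\norm{\xi}/L^2\). Passing to the limit in distributions, we get \(d*\check\xi\le0\).

The function \(d*\check\xi\) is integrable and has integral zero, so it vanishes. The Fourier transform of \(d\) is nonzero near the origin. Hence that of \(\check\xi\) vanishes there. It is an entire function, so \(\xi=0\), a contradiction.
\end{proof}

Convex combinations can be realized by switching between profiles in time.

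\begin{lemma}\label{switch}
Let \(0<t_1<t_2\le T\), \(P\in L^1(t_1,t_2;L^2)\) and \(\eta>0\). There is a smooth function \(v(x,t,\theta)\), periodic in \(\theta\) and compactly supported in \(t\in(t_1,t_2)\), such that each \(v(\cdot,t,\cdot)\) is a profile and its dissipation rate \(D(t)\) satisfies
\begin{equation}\label{sw}
\sup_{t_1\le t\le t_2}\norm{\int_{t_1}^t\Pi\big(D(s)-P(s)\big)ds}\le\eta .
\end{equation}
\end{lemma}
\begin{proof}
We may approximate \(P\) by a step function and treat each step separately. So assume that \(P\) is independent of time. Lemma \ref{dense} gives profiles \(v^1,\dots,v^n\) and positive weights \(\alpha_j\) with sum one such that \(\|\Pi(\sum_j\alpha_jD_{v^j}-P)\|\le\eta/(3T)\). These profiles have a common period. Let \(C_0\) bound \(\norm{D_v}\) for all profiles with data \(rv^j(0,\cdot)\), where \(0\le r\le1\) and \(1\le j\le n\).

Divide \([t_1,t_2]\) into \(N\) equal cells, and divide each cell into \(n\) intervals with lengths proportional to the \(\alpha_j\). If we take \(v=v^j\) on the \(j\)-th interval of each cell, the left side of \eqref{sw} is at most \(\eta/3+(C_0+\norm{P})T/N\). Fix \(N\) so that this is at most \(2\eta/3\).

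On each interval, now replace \(v^j\) by the profile with datum \(\chi(t)v^j(0,\cdot)\), where \(0\le\chi\le1\) is smooth and compactly supported in the interior of that interval. The resulting \(v\) is smooth. The left side of \eqref{sw} changes by at most \(2C_0\) times the total measure of the sets \(\{\chi\ne1\}\), and this change can be made less than \(\eta/3\).
\end{proof}

\begin{theorem}\label{writing}
Assume \((A1)\). Let \(y_0\in L^2\) and \(0<t_1<t_2\le t_3\le T\), and let \(G\) be given by \eqref{G}. For every \(P\in L^1(t_1,t_2;L^2)\), every \(\eta>0\) and all sufficiently large \(A\), there is a trajectory on \([0,t_3]\) such that \(\norm{y(t_3)-A}\le\eta\) and
\begin{equation}\label{stored}
\sup_{t_3\le t\le T}\norm{\Pi\Big(Z_{t_3}(t)-G(t)-\int_{t_1}^{t_2}k(t-s)P(s)\,ds\Big)}\le\eta .
\end{equation}
\end{theorem}
\begin{proof}
Take \(v\) from Lemma \ref{switch}, with \(\eta\) replaced by \(\eta/(4+4\kappa)\). Let \(\mathcal LU=U_x+(vU)_\theta-\nu U_{\theta\theta}\). Define \(V_1\) and \(V_2\) as the periodic solutions of the linear parabolic equations
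\begin{align*}
\mathcal LV_1&=-vv_x+2\nu v_{x\theta},\\
\mathcal LV_2&=-V_1V_{1\theta}-(vV_1)_x+2\nu V_{1x\theta}-v_t+\nu v_{xx},
\end{align*}
with zero data at \(x=0\). Here \(t\) is a parameter. Both functions are smooth and compactly supported in \(t\in(t_1,t_2)\). Taking the mean of the first equation gives
\begin{equation}\label{stream}
\partial_x\langle V_1\rangle=-\langle vv_x\rangle=D .
\end{equation}

Let \(\eps=A^{-1/2}\) and \(V=v+\eps V_1+\eps^2V_2\). We continue the trajectory \(y^A\) of Lemma \ref{up} on \([t_1,t_3]\) with the reference
\[
\bar y(x,t)=\eps^{-2}+\eps^{-1}V(x,t,\theta),\qquad\theta=\eps^{-1}x-\eps^{-3}t .
\]
It equals \(A\) at \(t_1\) and on \([t_2,t_3]\). Below, \(O(\cdot)\) is uniform in \((x,t)\) as \(\eps\to0\). We have
\begin{equation}\label{der}
\bar y_x=\eps^{-2}V_\theta+\eps^{-1}V_x,\qquad\bar y_{xx}=\eps^{-3}V_{\theta\theta}+2\eps^{-2}V_{x\theta}+\eps^{-1}V_{xx}.
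\end{equation}
For small \(\eps\), it follows that \(\bar y\ge A/2\) and \(|\bar y_x|\le\Lambda\bar y\), where \(\Lambda\ge1\) depends only on \(v\). Moreover,
\[
\eps^3(\bar y_t+\bar y\bar y_x-\nu\bar y_{xx})=V_x+VV_\theta-\nu V_{\theta\theta}+\eps(VV_x-2\nu V_{x\theta})+\eps^2(V_t-\nu V_{xx}).
\]
The equations for \(v\), \(V_1\) and \(V_2\) cancel the terms of order \(1\), \(\eps\) and \(\eps^2\). Therefore
\begin{equation}\label{wkb}
\bar y_t+\bar y\bar y_x-\nu\bar y_{xx}=O(1).
\end{equation}

Next we average in time. A smooth periodic function \(Q(x,t,\theta)\) with \(\langle Q\rangle=0\) has a periodic primitive \(\widetilde Q\) in \(\theta\). Along \(\theta=\eps^{-1}x-\eps^{-3}t\), we have \(Q=\eps^3(\widetilde Q_t-\frac{d}{dt}\widetilde Q)\). Thus time integrals of \(Q\) are \(O(\eps^3)\). Apply this to the oscillating parts of \eqref{der}, and use \(\langle v\rangle=0\) and \eqref{stream} for the means. We obtain
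\begin{equation}\label{avg}
\int_{t_1}^t\bar y_x\,ds=\int_{t_1}^tD\,ds+O(\eps),\qquad\int_{t_1}^t\bar y_{xx}\,ds=O(1).
\end{equation}
In particular, \(\norm{k*\bar y_{xx}}=O(1)\) by \eqref{mem}.

Since \(\Lambda\) is now fixed, we may choose \(R\in(0,1]\) with \((1+\kappa T^{1/2})(C_\Lambda R)^{1/2}\le\eta/4\). Then choose a smooth \(\tilde q\) with \(\kappa\int_0^{t_1}\norm{q-\tilde q}dt\le R^{1/2}/2\), and define \(\widetilde G\) by \eqref{G} with \(\tilde q\) in place of \(q\). Split the residual \eqref{res} into
\[
f=\widetilde G_x+k*\bar y_{xx}-(\bar y_t+\bar y\bar y_x-\nu\bar y_{xx}),\qquad g=\Pi(Z_{t_1}-\widetilde G).
\]
By \eqref{wkb}, \(\norm{f}=O(1)\), so \(\|\bar y^{-1/2}f\|=O(\eps)\). By Lemma \ref{up}, \(\norm{w(t_1)}=o(1)\) and \(\norm{g}\le R^{1/2}/2+o(1)\). Hence Lemma \ref{fast} applies for all large \(A\), and it gives \(\norm{y(t_3)-A}\le\eta\). Finally,
\[
Z_{t_3}(t)=Z_{t_1}(t)+\int_{t_1}^{t_2}k(t-s)\bar y_x(s)\,ds+\int_{t_1}^{t_3}k(t-s)w_x(s)\,ds .
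\]
Apply \(\Pi\) to this identity. The first term tends to \(G\) uniformly in \(t\). By \eqref{mem}, \eqref{sw} and \eqref{avg}, the second is within \(\eta/4+O(\eps)\) of \(\Pi\int_{t_1}^{t_2}k(t-s)P(s)ds\). By \eqref{mem} and \eqref{fast1}, the third has norm at most \(\eta/4\). This proves \eqref{stored}.
\end{proof}

\section{Approximate Controllability.}\label{sec5}
We first show that a bounded stress cannot overcome the classical obstruction. As in \cite{GI07}, where \(k=0\), the argument rests on the positivity of the Cole--Hopf transform.

\begin{lemma}\label{obstruction}
Let \(y\) be a trajectory on \([0,T]\) with \(\norm{\Pi(k*y_x)(t)}\le N\) for almost every \(t\). Then
\[
\min\Big\{-\int_{1/4}^{1/2}y(x,T)\,dx,\ \int_{1/2}^{3/4}y(x,T)\,dx\Big\}\le C,
\]
where \(C\) depends only on \(\nu\), \(T\) and \(N\). In particular, the final states of such trajectories are not dense in \(L^2\).
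\end{lemma}
\begin{proof}
Put \(\sigma=\Pi(k*y_x)\). By \eqref{pde}, there is \(W\in C([0,T];H^1)\) with \(W_x=y\) and \(W_t=\nu y_x+\sigma-y^2/2\). The positive continuous function \(\varphi=e^{-W/(2\nu)}\) solves
\[
\varphi_t-\nu\varphi_{xx}+\frac{\sigma}{2\nu}\varphi=0 .
\]
The potential is bounded in \(L^\infty(0,T;L^2)\). In one space dimension, the maximum principle and the Harnack inequality of Aronson and Serrin \cite{ArS} apply to such potentials. They give the following, with \(C=C(\nu,T,N)\).
\begin{itemize}
\item[(i)] The maximum of \(\varphi\) on \(\mathcal Q=[\frac14,\frac34]\times[\frac T2,T]\) is at most \(C\) times its maximum on the parabolic boundary of \(\mathcal Q\).
\item[(ii)] If \(x,x'\in[\frac14,\frac34]\), \(|x-x'|\le r\le\frac16\) and \(9r^2\le s\le T\), then \(\varphi(x,s-7r^2)\le C\varphi(x',s)\).
\end{itemize}
Fix a large integer \(n=n(T)\). For a point \((x,t)\) of the parabolic boundary with \(t<T\), apply (ii) \(n\) times with \(7nr^2=T-t\). We move along the same side if the point is lateral, and along the segment to \((\frac14,T)\) otherwise. Together with (i), this gives
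\[
\varphi(\tfrac12,T)\le C\max\{\varphi(\tfrac14,T),\varphi(\tfrac34,T)\}.
\]
Taking logarithms proves the inequality. For the target \(M(x-\frac12)\), both quantities in the minimum equal \(M/32\), so this target cannot be approached when \(M\) is large.
\end{proof}

We can now prove the main result. We store a large stress that is linear in \(x\). Its force is constant in space, like the additional control in \cite{Chapouly,Marbach}. It stops the flow just as the target has been carried into place.

\begin{theorem}\label{main}
Let \(\nu,T>0\) and \(y_0\in L^2\), and assume \((A1)\). The following statements are equivalent.
\begin{itemize}
\item[(a)] For every \(y_T\in L^2\) and \(\eta>0\), there are \(u_0,u_1\in L^2(0,T)\) for which \eqref{pde}--\eqref{ic} has a weak solution on \([0,T]\) with \(\norm{y(T)-y_T}<\eta\).
\item[(b)] The kernel \(k\) is not zero almost everywhere on \((0,T)\).
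\end{itemize}
\end{theorem}
\begin{proof}
If (b) fails, then (a) fails by Lemma \ref{obstruction} with \(N=0\). Assume (b). By density, we may take \(y_T\in C_c^\infty(0,1)\), extended by zero to \(\mathbb R\).

\emph{Step 1: storing a uniform force.} Choose \(0<t_1<t_2<T\) such that \(\mu(t)=\int_{t_1}^{t_2}k(t-s)ds\) satisfies \(\mu(T)\ne0\). The function \(m=\mu/\mu(T)\) is Lipschitz on \([t_2,T]\). Fix \(t_3\in[t_2,T)\) such that \(\frac12\le m\le2\) on \([t_3,T]\), and put \(t_4=(t_3+T)/2\). For large \(K\), set
\[
F(t)=Km(t),\qquad a(t)=\int_t^TF(s)\,ds,\qquad t_5=T-2K^{-1/2}>t_4 .
\]
Apply Theorem \ref{writing} with \(P=-Kx/\mu(T)\), tolerance \(1\) and a sufficiently large \(A\ge K\). Since \(G\) does not depend on \(P\),
\begin{equation}\label{s1}
\norm{y(t_3)-A}\le1,\qquad\sup_{t_3\le t\le T}\norm{\Pi(Z_{t_3}+Fx)}\le C .
\end{equation}
Here and below, \(C\) is independent of \(K\) and \(A\).

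\emph{Step 2: slowing down.} Let \(0\le\chi\le1\) be smooth, equal to \(1\) near \(t_3\) and to \(0\) on \([t_4,T]\). On \([t_3,t_5]\), use the ramp \eqref{ramp}--\eqref{rampres} with this \(F\) and
\[
h=\chi A^{-1/4}+(1-\chi)a^{-1/4}.
\]
On \([t_3,t_4]\), we have \(h+|h'|+|h''|\le CK^{-1/4}\) and \(|F|+|F'|\le CK\le Ch^{-4}\). Since
\[
b'=4h''h^{-1}-4h'^2h^{-2}-F'h^4-4Fh^3h',
\]
condition \eqref{gamma} holds there with \(\gamma=C\) for large \(K\). Thus \eqref{rampest} holds and \(\bar y\ge K/C\). On \([t_4,t_5]\), we have \(4h'/h=F/a=Fh^4\). So there \(b=0\), \(f=0\) and \(\bar y=a\ge K^{1/2}\). Also, \(\bar y(t_3)=A-F(t_3)x/A\), which gives \(\norm{w(t_3)}\le3\).

For large \(K\), Lemma \ref{fast} therefore applies with \(\Lambda=1\), \(R=C\), \(\alpha=K^{1/2}\) and \(\tau=t_4-t_3\). With \eqref{mem} and \eqref{s1}, it yields
\begin{equation}\label{s2}
\norm{y(t_5)-a(t_5)}^2\le CK^{-1/2},\qquad\sup_{t_5\le t\le T}\norm{\Pi(Z_{t_5}+Fx)}\le C .
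\end{equation}

\emph{Step 3: carrying the target in.} On \([t_5,T]\), take
\[
\bar y(x,t)=a(t)+U(x,t),\qquad U(x,t)=y_T\Big(x+\int_t^Ta(s)\,ds\Big).
\]
Since \(\int_{t_5}^Ta\,ds\ge K(T-t_5)^2/4=1\), we have \(\bar y(t_5)=a(t_5)\) on \([0,1]\). Also, \(\bar y(T)=y_T\). As \(a'=-F\) and \(U_t+aU_x=0\), equation \eqref{res} holds with
\[
f=\nu U_{xx}+k*U_{xx}-UU_x,\qquad g=\Pi(Z_{t_5}+Fx).
\]
The quantities \(\norm{f}\), \(\norm{g}\) and \(|\bar y_x|\) are bounded independently of \(K\). Lemma \ref{basic} and \eqref{s2} give
\[
\norm{y(T)-y_T}^2\le C\big(K^{-1/2}+T-t_5\big)\le CK^{-1/2}.
\]
Taking \(K\) large proves (a).
\end{proof}

\begin{remark}
No sign or size condition on \(k\) is used. For \(k(t)=\rho e^{-\delta t}\), statement (a) holds for every \(T>0\) as soon as \(\rho\ne0\).
\end{remark}

\subsection{Tracking of Paths.}
Theorem \ref{main} prescribes the velocity at one instant. If the kernel has enough relaxation rates, the time dependence of the stored stress can be chosen as well, and the velocity can follow any path.

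We use the M\"untz theorem in the following form \cite{LK}. For a set \(\Sigma\subset[0,\infty)\) and a compact interval \(I\) of positive length, the functions \(e^{-\delta t}\), \(\delta\in\Sigma\), span a dense subspace of \(C(I)\) if and only if
\begin{equation}\label{muntz}
\sum_{\delta\in\Sigma}\frac1{1+\delta}=\infty .
\end{equation}
(If \(\Sigma\) has a finite accumulation point, the sum is infinite and density follows from analyticity in \(\delta\).)

\begin{theorem}\label{tracking}
Let \(\nu>0\), \(0<T_0<T\) and \(y_0\in L^2\), and assume \((A2)\). The restrictions to \([T_0,T]\) of the trajectories starting from \(y_0\) are dense in \(C([T_0,T];L^2)\) if and only if \eqref{muntz} holds.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Fix \(0<t_1<t_2<t_4<T_0\). We claim that the functions \(t\mapsto\int_{t_1}^{t_2}k(t-s)p(s)ds\), with \(p\in C[t_1,t_2]\), are dense in \(C[t_2,T]\). Let a finite signed measure \(\beta\) on \([t_2,T]\) annihilate them, and put \(\hat\beta(\delta)=\int e^{-\delta(t-t_2)}d\beta(t)\). Then
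\[
\int_{[0,\infty)}e^{-\delta r}\hat\beta(\delta)\,d\rho(\delta)=0\qquad\text{for }0<r<t_2-t_1 .
\]
By analyticity and uniqueness of the Laplace transform, \(\hat\beta=0\) on \(\Sigma\). The M\"untz theorem gives \(\beta=0\), which proves the claim. Taking finite sums of products, we see that the functions \(\int_{t_1}^{t_2}k(t-s)P(s)ds\), with \(P\in C([t_1,t_2];L^2)\), are dense in \(C([t_2,T];L^2)\).

It suffices to approximate a path \(y^*\) that is smooth on \([0,1]\times[0,T]\). Let \(\psi\) be smooth, equal to \(1\) on \([0,t_4]\) and to \(0\) on \([T_0,T]\). For large \(K\), put
\[
Y=\psi K+(1-\psi)y^*,\qquad Z^*(x,t)=\int_0^x(Y_t+YY_x)\,dx'-\nu Y_x-k*Y_x .
\]
Both \(Z^*\) and \(G\) belong to \(C([t_2,T];L^2)\), and \(Z^*=0\) for \(t\le t_4\). Choose \(P\) so that \(\int_{t_1}^{t_2}k(t-s)P(s)ds\) is uniformly close to \(Z^*-G\). Theorem \ref{writing} with \(t_3=t_2\) then gives \(A\ge K\) and a trajectory with
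\[
\norm{y(t_2)-A}+\sup_{t_2\le t\le T}\norm{\Pi(Z_{t_2}-Z^*)}\le K^{-1/4}.
\]

On \([t_2,t_4]\), use the ramp with \(F=0\) and \(h=\chi A^{-1/4}+(1-\chi)K^{-1/4}\). Here \(0\le\chi\le1\) is smooth, equal to \(1\) near \(t_2\) and to \(0\) near \(t_4\). Condition \eqref{gamma} holds with \(\gamma=CK^{-1/4}\), and \(\bar y\ge K/2\). Lemma \ref{fast} with \(\Lambda=1\) and \(R=CK^{-1/2}\), together with \eqref{mem}, gives
\[
\norm{y(t_4)-K}+\sup_{t_4\le t\le T}\norm{\Pi(Z_{t_4}-Z^*)}\le CK^{-1/4}.
\]
On \([t_4,T]\), take \(\bar y=Y\). Then \eqref{res} holds with \(f=0\) and \(g=\Pi(Z_{t_4}-Z^*)\). Since \(Y_x\) does not depend on \(K\), Lemma \ref{basic} yields \(\sup_{[T_0,T]}\norm{y-y^*}\le CK^{-1/4}\), with \(C\) independent of \(K\).

\emph{Necessity.} If \eqref{muntz} fails, a nonzero measure on a compact subinterval of \((T_0,T)\) annihilates every \(e^{-\delta t}\), \(\delta\in\Sigma\). Mollifying it, we obtain a nonzero \(\beta\in C_c^\infty(T_0,T)\) with the same property. Hence \(\int\beta(t)k(t-s)dt=0\) for \(0\le s\le T_0\). Fix a nonzero \(\phi\in C_c^\infty(0,1)\). By \eqref{weak}, every trajectory satisfies
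\[
\int_{T_0}^T\Big[\beta'(y,\phi)+\frac\beta2(y^2,\phi')+\beta\Big(\nu y+\int_{T_0}^tk(t-s)y(s)\,ds,\ \phi''\Big)\Big]dt=0 .
\]
The left side is a continuous functional on \(C([T_0,T];L^2)\). It does not vanish identically, because its quadratic part does not. Therefore the trajectories are not dense.
\end{proof}

\section{Conclusion.}\label{sec6}
With two Neumann boundary controls, every nonzero kernel of bounded variation makes the velocity in the viscous Burgers' equation globally approximately controllable. Among bounded completely monotone kernels, the M\"untz condition decides whether whole paths can be tracked. In both cases, the nonlinearity converts boundary oscillations into a mean strain rate, and the memory converts that strain rate into a distributed force.

Several questions remain open. The proof of Lemma \ref{dense} is by duality and gives no bound on the size of the controls. We have used both end points, and we do not know whether one suffices. For a single exponential kernel, we also do not know whether the velocity and the stress can both be brought close to zero in an arbitrarily short time.

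\end{document}
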